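# Vortex Pinning and the Failure of Global Synchronization in Spherical Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the homogeneous Kuramoto model on the threshold random geometric graph on $\mathbb S^{d-1}$ with $n$ vertices and edge density $p$. Fernandez V and Zhu (2026) proved global synchronization when $np\ge C\log n$ and $d\ge C\log(1/p)$. We show that the second hypothesis cannot be weakened to $d\ge d_0$, however large the constants are. For every fixed $d\ge4$ and every sufficiently large constant $b$, the graph with $np=b\log n$ is connected with high probability, yet its energy has at least $\exp(n^c)$ spurious local minima. These minima carry macroscopic winding patterns, although the sphere is simply connected. The obstruction is a vortex sheet of codimension two, pinned by rare thin loops of sample points. We construct the loops by local surgery and use concentration to show that no nearly minimizing sheet can avoid them.

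## 1 Introduction

A graph is globally synchronizing if identical Kuramoto oscillators coupled along its edges reach a common phase from almost every initial condition. For Erdős–Rényi graphs, this property has the same threshold as connectivity (Abdalla et al., 2026). Geometry can separate the two: random geometric graphs on a circle have stable twisted states (De Vita et al., 2025). That example uses the fundamental group of the circle, so it does not extend to higher spheres.

**Synchronization on spheres.** Abdalla, Bandeira, and Invernizzi (2024) proved global synchronization for spherical threshold graphs of large dimension, leaving the fixed-dimensional case open. The strongest guarantee at the connectivity scale is that of Fernandez V and Zhu (2026, Section 2.3). For every $D>0$ they obtain global synchronization with probability at least $1-n^{-D}$ if
$$p\le p_0,\qquad np\ge C_D\log n,\qquad d\ge C_D\log(1/p).\tag{1}$$
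The last condition makes the graph an expander. Spectral methods are not expected to reach sparse graphs in small dimension (McRae, 2025, Section 3.4.5), but this does not show that synchronization fails there. On $\mathbb S^2$, smooth initial profiles synchronize at sufficiently large degree (De Vita et al., 2026). In the related Ginzburg–Landau model, round spheres carry no nonconstant stable solutions (Cheng, 2020). We therefore ask:

*Must the dimension grow for the graph to synchronize at the connectivity scale?*

We show that no constant lower bound on the dimension suffices.

**Vortex pinning.** A phase field on $\mathbb S^{d-1}$ can wind around a sheet of dimension $d-3$. In the continuum the sheet contracts and disappears. Our task is to show that sampling noise stops it. In the physics of superconductors, a defect pins a vortex once it creates a local elastic instability (Labusch, 1969), and rare groups of weak defects can act as one strong defect (Buchacek et al., 2020). Our construction follows this picture.

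Rigorous pinning results cover point vortices on planar lattices (Alicandro et al., 2014) and random interfaces of codimension one (Dirr et al., 2011). The latter rely on a comparison principle, which is unavailable here. For random cubic graphs, Carvallo et al. (2026) obtain a spurious minimum from one bounded subgraph. Our argument uses polynomially many defects acting together.

## 2 Main results

### 2.1 Spherical threshold graphs in fixed dimension

Take independent uniform points $U_1,\dots,U_n\in\mathbb S^{d-1}$. Join $i$ and $j$ if $\langle U_i,U_j\rangle\ge\tau$, where $\tau$ is chosen so that this event has probability $p$. The Kuramoto dynamics is the negative gradient flow of
$$E(\theta)=\sum_{i\sim j}\bigl(1-\cos(\theta_i-\theta_j)\bigr),$$
where the sum is over edges.

A *sink* is a connected component of a sublevel set $\{E\le e\}$ on which $E$ is constant. In the variables $e^{\mathrm i\theta_j}$, sublevel sets are compact and semialgebraic. They therefore have finitely many components, all path connected (Bochnak et al., 1998, Chapter 2). A sink thus has a compact neighborhood on the rest of which $E$ is strictly larger. Its points are local minima, and trajectories that start close enough never leave this neighborhood. In a connected graph the synchronized states form one sink, and any other sink rules out global synchronization.

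**Theorem 2.1 (Spurious minima in fixed dimension).** *For every $d\ge4$ and $D>0$ there are constants $c=c(d)>0$ and $C_0=C_0(d,D)$ with the following property. If $b\ge C_0$, $n\ge n_0(d,D,b)$, and*
$$C_0\log n\le np\le b\log n,$$
*then, with probability at least $1-n^{-D}$, the graph is connected and $E$ has at least $\exp(n^c)$ sinks. In particular, the graph is not globally synchronizing.*

**Corollary 2.2 (Diverging dimension).** *There are sequences $d_n\to\infty$ and $p_n\to0$, with $np_n/\log n\to\infty$, such that for all large $n$ and every $4\le d\le d_n$ the graph is globally synchronizing with probability at most $1/n$.*

*Proof.* For $j\ge4$ put $b_j=j+\max_{4\le d\le j}C_0(d,1)$. Let $j=j(n)$ diverge so slowly that $b_j\le\log n$ and $n\ge\max_{4\le d\le j}n_0(d,1,b_j)$. Take $d_n=j$ and $np_n=b_j\log n$. ∎

**Comparison with Fernandez V–Zhu.** The dimension condition in (1) cannot be replaced by $d\ge d_0$, or even by $d\to\infty$. This remains so if the degree condition is strengthened to $np\gg\log n$. At the connectivity scale, the fixed-dimensional question therefore has a negative answer for every $d\ge4$.

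Our proof uses compactness and gives no rate for $d_n$. It does not decide whether $\log(1/p)$ is the correct order in (1), and it does not treat $d=3$.

### 2.2 Proof overview

**Traps.** The field at a location is the normalized sum of the spins within the connection radius. If extra points are placed along a very thin loop, the field of a locally stable state cannot vanish on that loop. Its winding number can then change only through a local instability. A loop of length $a$, in units of the connection radius, costs a factor $\exp(-Ca\,np)$ in probability. Short loops therefore cost an arbitrarily small power of $n$.

**Threading a trap.** Inserting a loop may move the minimizer away from it. We first delete a few points so that all near-minimizers have almost the same field modulus. The common zero set is thin and can be encircled by loops of arbitrarily small total length. Every minimizer then winds around one of them.

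**From one trap to pinning.** Concentration shows that every nearly minimizing sheet threads many traps. A sheet that crosses the sphere would have to escape from more traps than its initial energy can pay for.

**Organization and notation.** Section 3 reduces Theorem 2.1 to a trapping proposition. Section 4 carries out the surgery, and Section 5 proves the proposition. Appendix A contains the continuum estimates.

Put $m=d-1\ge3$ and $k=m-2\ge1$. Constants $c,C$ depend only on $d$, and $n$ is always large. The symbol $\lesssim$ hides a factor $(\log n)^C$. We write $B_r(a)$ for a ball in $\mathbb R^m$, $B_r=B_r(0)$, and $\nu=|B_1|$. The unit circle in $\mathbb C=\mathbb R^2$ is $\mathbb T$. The constant $L=L(d)$ is fixed in Lemma A.1.

## 3 Reduction to a trapping estimate

### 3.1 Cells and tubes

Dilate the sphere to radius $R=1/\arccos\tau$, so that edges join points at geodesic distance at most one. Replace the sample by a Poisson process $\omega$ with $n$ expected points. Its intensity is $\lambda\sim np/\nu$, and $R=n^{1/m+o(1)}$. Since $\mathbb P\{|\omega|=n\}\ge cn^{-1/2}$, it suffices to obtain failure probability $n^{-D-1}$ in this model.

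A *state* is a map $s:\omega\to\mathbb T$. Its energy and field are
$$E(s)=\frac12\sum_{i\sim j}|s_i-s_j|^2,\qquad h_s(x)=\frac1\lambda\sum_{i\in\omega:\ \operatorname{dist}(i,x)\le1}s_i.$$
Set
$$\varepsilon=\frac1{10m^2},\quad \alpha=m\varepsilon,\quad \ell=\lfloor R^{1-\varepsilon}\rfloor,\quad E_0=R^{k+\varepsilon/2},\quad \gamma=\ell^kR^{-\varepsilon/8},\quad \kappa=R^{-2+5\alpha}.$$
These parameters satisfy
$$R^{\varepsilon-\alpha}E_0\asymp R^{-3\varepsilon/8}\gamma.\tag{2}$$

Parametrize a solid torus in the sphere by
$$(\phi,y)\mapsto\bigl(\sqrt{R^2-|y|^2}\,e^{\mathrm i\phi},y\bigr),\qquad y\in[0,R/(2m)]^{m-1}.$$
Cut the $\phi$-circle into $N=\lceil R/c_*\rceil$ equal arcs and the $y$-domain into cubes of side $c_*$, discarding incomplete cubes. The resulting *cells* have volume of order one and are indexed by a subset of $\mathbb Z_N\times\mathbb Z^{m-1}$. The constant $c_*=c_*(d)$ is small enough that points in touching cells are adjacent. Lemma 5.1 imposes one more smallness condition on it.

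A cell is *good* if it contains between $1$ and $C\lambda$ points. Let $\mathcal G$ be the event that all cells are good, all degrees are at most $C\lambda$, $|\omega|\le2n$, and the graph is connected. Poisson tail bounds on a fine covering give $\mathbb P(\mathcal G^c)\le n^{-D-2}$ when $C_0$ is large.

Mark one point in each good cell, and let $\zeta_s(v)$ be the spin of the marked point of cell $v$. A *tube* is a translate of $Q_{2\ell}$, where
$$Q_t=\mathbb Z_N\times\{-t,\dots,t\}^{m-1}.$$
For a $\mathbb T$-valued function $z$ on $Q_t$ with $t\ge\ell$, define its Dirichlet energy and *circulation* by
$$\mathcal D(z)=\sum_{v\sim v'}|z_v-z_{v'}|^2,\qquad \Phi(z)=\frac1{2\pi(2\ell+1)^{k+1}}\sum_{v\in Q_\ell}\operatorname{Im}(\overline{z_v}\,z_{v+e_1}).$$
Here $e_1$ is the step in $\mathbb Z_N$. The circulation of a state $s$ is $\Phi(\zeta_s)$. Let $E_t(s)$ be the energy of the edges inside $Q_t$, so that $\mathcal D(\zeta_s)\le2E_t(s)$.

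We will use the averaged projection of Hardt, Kinderlehrer, and Lin (1988).

**Lemma 3.1 (Projection).** *Let $u:\omega\to\mathbb C$ satisfy $|u|\le1$, and let $\mathcal A$ be a set of at most $n^2$ edges. There is a state $s$, equal to $u$ wherever $|u|=1$, such that*
$$\sum_{ij\in\mathcal A}|s_i-s_j|^2\le C\log n\,\Bigl(1+\sum_{ij\in\mathcal A}|u_i-u_j|^2\Bigr).$$

*Proof.* For $|a|\le1/2$, let $\pi_a$ project the disc onto $\mathbb T$ along rays from $a$. If $\delta=|u_i-u_j|$, then
$$|\pi_au_i-\pi_au_j|\le C\min\{1,\delta/|u_i-a|\}.$$
The average of the square over $a$ is at most $C\delta^2\log(4/\delta)\le C(\delta^2+n^{-2})\log n$. Take $s=\pi_au$ for a suitable $a$. ∎

### 3.2 Trapped sites

The *sites* of a tube are the centers of the cells of $Q_\ell$. For a site $x$, let $B(x)$ be the geodesic ball of radius $L+9$ around $x$.

**Definition.** An assignment of spins to $\omega\cap B(x)$ is *relaxed* if no change of spins within distance $L+5$ of $x$ lowers its energy by $1$ or more. A state is *trapped at $x$* if its restriction to $B(x)$ cannot be joined to a constant assignment by a continuous path of relaxed assignments. This includes the case where the restriction is not relaxed. We write $T(s)$ for the number of sites of the tube at which $s$ is trapped.

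Suppose that $B(x)$ contains $N_x$ points whose spins have diameter $o<1/N_x$. These spins lie in a short arc. Contracting the arc keeps the energy below one, so the state is not trapped. Hence
$$\mathbf 1\{s\text{ is trapped at }x\}\le N_x^2o^2.\tag{3}$$

Let $3\ell/2\le t\le2\ell$, and suppose that all cells of $Q_t$ are good. Let $o_v(s)$ be the diameter of the spins in the cells of $Q_t$ within a large constant distance of $v$. Any two of these points are joined by a path of bounded length through marked points. Therefore
$$\sum_{v\in Q_t}o_v(s)^2\le CE_t(s),\qquad T(s)\lesssim E_t(s).\tag{4}$$

A state is *stable in a tube* if no change of spins in that tube lowers $E$ by $\gamma$ or more.

**Proposition 3.2 (Trapping).** *Outside an event of probability $\exp(-R^{1/3})$, the following holds on $\mathcal G$ for every tube. If $s$ is stable in the tube, $E(s)\le E_0$, and $\Phi(\zeta_s)\in[0.4,0.6]$, then $T(s)\ge\gamma$.*

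### 3.3 Proof of Theorem 2.1

Assume $\mathcal G$ and the conclusion of Proposition 3.2.

**Step 1: Initial patterns.** Divide the $y$-domain into $K\asymp R^{\varepsilon(m-1)/5}$ blocks of side comparable to $R^{1-\varepsilon/5}$. Place equally many tubes over the middle third of each block, at mutual distance greater than two. We can take their total number to be $M\asymp R^{\varepsilon(k+1)}$.

Given a set $\mathsf S$ of blocks, choose a $CR^{-1+\varepsilon/5}$-Lipschitz function $\chi(y)\in[0,1]$ that equals one on their middle thirds and vanishes outside these blocks. Apply Lemma 3.1 to $\chi e^{\mathrm i\phi}+1-\chi$. The resulting state has energy $\lesssim R^{k+2\varepsilon/5}$, hence at most $E_0$. Its circulation is $1+o(1)$ in the tubes over $\mathsf S$ and zero in the other tubes.

**Step 2: Descent.** Starting from this state, repeatedly apply the first available rule below. Only the $M$ chosen tubes and their sites are considered.

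1. If the state is unstable in a tube, make a *tube move*: change spins there to lower $E$ by at least $\gamma$.
2. If it is not relaxed at a site, make a *site move*: change spins within distance $L+5$ of that site to lower $E$ by at least one.
3. Let $\mathcal K$ be the component of $\{E\le E(s)\}$ containing the current state $s$. If some state of $\mathcal K$ admits a move, follow a path in $\mathcal K$ toward it until a move first becomes available.

The states admitting a move form a closed set, so the third rule is well defined. There are at most $E_0/\gamma$ tube moves and at most $E_0$ site moves, so the process stops. Any component of the set of minimizers of $E$ on the last set $\mathcal K$ is a sink. Fix one such sink $\mathcal K_{\mathsf S}$, and append a path in $\mathcal K$ to an arbitrary point of it.

**Step 3: Most circulations survive.** Call a tube *quiet* if no tube move is made in it. The state is always stable in a quiet tube, because tube moves have priority and a tube move elsewhere cannot restore its stability.

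Consider a site $x$ of a quiet tube such that no site move changes a spin in $B(x)$. The state is always relaxed at $x$, since otherwise moves would continue until one touched $B(x)$. Its restriction to $B(x)$ therefore varies continuously through relaxed assignments. Such a site is never trapped unless it is trapped initially.

Each site move touches $O(1)$ of the balls $B(x)$. By (4), the total number of sites of quiet tubes that are ever trapped is thus $\lesssim E_0$. Proposition 3.2 now bounds the number of tubes that are not quiet, or whose circulation ever enters $[0.4,0.6]$, by
$$(\log n)^CE_0/\gamma=R^{\varepsilon k+5\varepsilon/8+o(1)}=o(M).$$
In every other tube the circulation changes continuously or by jumps of size $o(1)$. It therefore stays on its original side of this interval.

Consequently, each point of $\mathcal K_{\mathsf S}$ reproduces the pattern $\mathsf S$ in all but $o(M)$ tubes. A greedy packing gives $e^{cK}$ patterns that pairwise differ on at least $K/4$ blocks. Their sinks are distinct, which proves the theorem. ∎

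## 4 Creating a trap by local surgery

Fix a tube, an integer $t\in[3\ell/2,2\ell]$, and a function $z:Q_t\to\mathbb T$. Let $v(i)$ be the cell containing $i$. For states on $\omega\cap Q_t$, define
$$P(s)=\kappa\sum_i|s_i-z_{v(i)}|^2,\qquad \mathcal F_\omega(s)=E_t(s)+P(s)+T(s).$$
A *ground state* is a state with $\mathcal F_\omega(s)\le\inf\mathcal F_\omega+1$. The *excess* of a state is
$$X_\omega(s)=\lambda^{-2}\bigl(\mathcal F_\omega(s)-\inf\mathcal F_\omega\bigr).$$

Use normal coordinates centered at a site $x$. On $B(x)$ they distort distances and volumes by a factor $1+O(R^{-2})$. Put $w=\lambda^{-1/(4m)}$ and divide $\mathbb R^m$ into cubes of side $w$. Call $x$ *regular* if every cube meeting $B_{L+8}$ contains $(1\pm w)\lambda w^m$ points. This event has probability $1-o(1)$.

At a regular site, counting points in the symmetric difference of two balls gives
$$|h_s(y)-h_s(y')|\le C(|y-y'|+w),\qquad y,y'\in B_{L+6},\tag{5}$$
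for every state. This bound survives the deletion of points. Also, any change involving $O(\lambda)$ points or spins in $B(x)$ changes $P+T$ by $O(1)$.

Call $x$ a *core* if it is regular and some ground state has $|h_s(x)|\le\nu/2$.

**Proposition 4.1 (Surgery).** *For every $\beta>0$ and all large $n$, uniformly in the tube and in $t,z,x$,*
$$\mathbb P\{\text{every ground state is trapped at }x\}\ge e^{-\beta\lambda}\,\mathbb P\{x\text{ is a core}\}.$$

### 4.1 Two deterministic inputs

For a finite measure $\mu$ on a metric space and $|u|\le1$, put
$$I_\mu(u)=\frac12\iint_{\operatorname{dist}(y,y')\le1}\bigl(1-u(y)\cdot u(y')\bigr)\,d\mu\,d\mu,\qquad H(y)=\int_{\operatorname{dist}(y,\cdot)\le1}u\,d\mu.$$
For counting measure and a state $s$, these are $E(s)$ and $\lambda h_s$.

**Lemma 4.2 (Stability inequality).** *Let $S$ have diameter at most one. Suppose that no replacement of $u$ on $S$ by unit vectors lowers $I_\mu$ by more than $g$. Then, for every $r>0$,*
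$$\int_S(|H|-H\cdot u)\,d\mu\le g,\qquad \int_S\frac{d\mu}{|H|+r}\le2+\frac{4g}{r^2}.$$

*Proof.* For every $\xi\in\mathbb R^2$, a replacement $u'$ gains
$$\int_SH\cdot(u'-u)\,d\mu+\frac12\Bigl|\int_S(u'-u)\,d\mu\Bigr|^2\ge\int_S(H+\xi)\cdot(u'-u)\,d\mu-\frac{|\xi|^2}2.$$
Align $u'$ with $H+\xi$. The choice $\xi=0$ gives the first claim. Next average over $|\xi|=r$. If $H=|H|\hat H$ with $|\hat H|=1$, and $\xi_\perp$ is the component of $\xi$ orthogonal to $\hat H$, then
$$|H+\xi|-\hat H\cdot(H+\xi)\ge\frac{|\xi_\perp|^2}{2(|H|+r)}.$$
The average gain is therefore at least $\frac{r^2}4\int_S(|H|+r)^{-1}d\mu-\frac{r^2}2$. ∎

Now let $I$ be the functional for Lebesgue measure on $B_{L+4}$. A *minimizing field* is the field $h=H$ of a function $u$ that minimizes $I$ under changes in $B_{L+2}$, subject to $|u|\le1$. Such fields are $C$-Lipschitz. Since $I$ is weak-$*$ continuous on the unit ball of $L^\infty$, their restrictions form a compact subset of $C(\overline{B_L})$.

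A finite family $\Gamma$ of closed polygons is *transverse* if the following holds: whenever $y\in\Gamma$, $y'$ lies on a side of $\Gamma$, and $|y-y'|=1$, that side is not orthogonal to $y-y'$.

**Lemma 4.3 (Short loops).** *Let $\varrho$ be the modulus of a minimizing field, with $\varrho(0)\le\nu/2$. For every $a>0$ there is a transverse family $\Gamma$ in $B_L\cap\{\varrho>0\}$, of total length at most $a$, with the following property. Every minimizing field whose modulus on $B_L$ is $\varrho$ has nonzero winding number along some polygon of $\Gamma$.*

The proof is in Appendix A.

### 4.2 Fixing the modulus

**Lemma 4.4 (Continuum limit).** *Consider a sequence of configurations, each obtained from one that is regular at $x$ by adding or deleting $o(\lambda)$ points. For any states of excess $o(1)$, a subsequence of their fields converges uniformly on $\overline{B_L}$ to a minimizing field.*

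*Proof.* On $B_{L+4}$, the measures $\lambda^{-1}\sum_i\delta_i$ converge to Lebesgue measure. Along a subsequence, $\lambda^{-1}\sum_is_i\delta_i$ converges to $u\,dy$ with $|u|\le1$. The fields converge pointwise, and (5) makes the convergence uniform.

Let $u'$ equal $u$ outside $B_{L+2}$ and a unit-valued step function on a finite cubic grid inside it. Replace $s_i$ by $u'(i)$ for $i\in B_{L+2}$. Since $\{|y-y'|=1\}$ is a null set, the change in $\lambda^{-2}\mathcal F$ tends to $I(u')-I(u)$. This limit is therefore nonnegative. Such functions $u'$ are weak-$*$ dense among all competitors. ∎

Small perturbations tend to make an observable of the minimizer unique, as in Aizenman and Wehr (1990). Here the perturbations are deletions of points.

**Lemma 4.5 (Common modulus).** *If $x$ is a core, one can delete $o(\lambda)$ points of $B_{L+1}$ so that any two states $s,s'$ of excess at most $(\log\lambda)^{-1/2}$ satisfy*
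$$\sup_{B_L}\bigl||h_s|-|h_{s'}|\bigr|=o(1),\qquad |h_s(0)|\le\nu/2+o(1).$$

*Proof.* **Step 1: One deletion.** Fix constants $0<a\le\delta\ll1$. Let $\omega$ be a subset of a configuration that is regular at $x$. Let $S$ consist of $\lceil a\lambda\rceil$ of its points within distance $\delta$ of some $y\in\overline{B_L}$. If $s^-$ is the restriction of $s$ to $\omega\setminus S$, then (5) gives
$$\lambda^{-2}\bigl(\mathcal F_\omega(s)-\mathcal F_{\omega\setminus S}(s^-)\bigr)=c_S-\frac1\lambda\sum_{i\in S}s_i\cdot h_{s^-}(y)+O(a\delta),$$
where $c_S$ does not depend on $s$.

Extend a state $s'$ on $\omega\setminus S$ to a state $\tilde s$ on $\omega$ by aligning the spins of $S$ with $h_{s'}(y)$. Apply the last display to $\tilde s$ and to an arbitrary $s$, and use $X_{\omega\setminus S}(s^-)\ge0$. This yields
$$X_\omega(\tilde s)+a|h_{s'}(y)|\le X_{\omega\setminus S}(s')+X_\omega(s)+a|h_s(y)|+Ca\delta.\tag{6}$$

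**Step 2: Iteration.** Take a $\delta$-net $Y\ni0$ of $\overline{B_L}$ with $|Y|\le C\delta^{-m}$. Put $g_j=\delta^{m+1+2j}$ and $a_j=\delta g_j$. Starting from the given configuration $\omega_0$, we construct configurations $\omega_j$ and set
$$V_j(y)=\sup\{|h_s(y)|:X_{\omega_j}(s)\le g_j\}.$$

At step $j$ we choose $y\in Y$ and a state $s$ with $X_{\omega_j}(s)\le g_{j+1}$. We then delete $\lceil a_j\lambda\rceil$ points within distance $\delta$ of $y$. Enough points are available because $\sum_ja_j\le2\delta^{m+2}$. By (6), every state of excess at most $g_{j+1}$ on $\omega_{j+1}$ extends to a state of excess at most $Ca_j\le g_j$ on $\omega_j$. It also follows that
$$V_{j+1}\le V_j+2a_j\ \text{ on }Y,\qquad V_{j+1}(y)\le|h_s(y)|+C\delta.$$

At step zero use $y=0$ and the ground state in the definition of a core. Then $V_j(0)\le\nu/2+C\delta$ for every $j\ge1$. Afterwards continue as long as $s$ and $y$ can be chosen with $|h_s(y)|\le V_j(y)-\sqrt\delta$. Each such step lowers $\sum_{y\in Y}V_j(y)$ by at least $\sqrt\delta/2$. The number of steps is thus bounded in terms of $\delta$.

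When the process stops, any two states of excess at most $g_{j+1}$ have moduli within $\sqrt\delta$ on $Y$. By (5), their moduli are within $C\sqrt\delta$ on $B_L$. The threshold $g_{j+1}$ is bounded below in terms of $\delta$ alone. Let $\delta\to0$ sufficiently slowly with $n$. ∎

### 4.3 Proof of Proposition 4.1

We use a finite-energy argument, as in percolation. Delete each point of $B_{L+2}$ independently with probability $\eta$, and add an independent Poisson process of intensity $\eta\lambda$ there. This resampling preserves the law of $\omega$. It suffices to show that, from any configuration in which $x$ is a core, it produces the desired event with probability at least $e^{-\beta\lambda}$. Arguing by contradiction, we may work along a sequence of such configurations and pass to subsequences.

**Step 1: The modification.** Make the deletions of Lemma 4.5. By Lemma 4.4, along a subsequence the common modulus converges to the modulus $\varrho$ of a minimizing field, with $\varrho(0)\le\nu/2$. Take $\Gamma$ from Lemma 4.3, with length at most $a$. In each $w$-cube meeting $\Gamma$, add
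$$q=\Bigl\lceil\frac{A\lambda w}{\log(1/w)}\Bigr\rceil$$
points at arbitrary positions. The constant $A=A(d)$ is chosen in Step 2.

At most $CAa\lambda/\log(1/w)$ points are added. They change $\mathcal F$ by $O(\lambda^2/\log\lambda)$ and every field by $o(1)$. The restriction of a new ground state to the remaining old points therefore has excess $O(1/\log\lambda)$. By Lemmas 4.4 and 4.5, the fields of all new ground states approach the set of minimizing fields with modulus $\varrho$.

**Step 2: Relaxed fields do not vanish on $\Gamma$.** Let $y\in\Gamma$ and $w\le\delta\le1$. By transversality and compactness, the set
$$\{y'\in\Gamma:\bigl||y'-y|-1\bigr|\le C\delta\}$$
consists of boundedly many segments of total length at most $C_\Gamma\delta$. The cubes meeting it contain at most $C_\Gamma q\delta/w=o(\lambda\delta)$ added points. Hence every state on the new configuration satisfies
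$$|h_s(y)-h_s(y')|\le C_1(|y-y'|+w),\qquad y\in\Gamma,\quad |y-y'|\le1,\tag{7}$$
where $C_1$ does not depend on $A$ or $\Gamma$.

Suppose that $|h_s(y)|\le4C_1w$ at some $y\in\Gamma$. On a side through $y$, take the points at distances $2\sqrt m\,jw$ from $y$, for $1\le j\le w^{-1/2}$. They lie in distinct cubes. Let $S$ be the set of points added to these cubes. It has diameter $o(1)$, and (7) gives
$$\sum_{i\in S}\frac1{\lambda|h_s(i)|+1}\ge\sum_{j\le w^{-1/2}}\frac q{C\lambda jw}\ge cA.$$
Choose $A$ so that $cA>6$. Lemma 4.2 with $g=r=1$ then shows that $s$ is not relaxed. Thus $|h_s|>4C_1w$ on $\Gamma$ for every relaxed assignment.

**Step 3: Trapping.** Sample each polygon at spacing at most $w$ and interpolate $h_s$ linearly. By (7) and Step 2, the resulting closed curve avoids zero whenever $s$ is relaxed. Its winding number is constant along paths of relaxed assignments and vanishes for constant assignments. By Step 1 and Lemma 4.3, every new ground state has a nonzero winding number along some polygon. Every new ground state is therefore trapped at $x$.

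**Step 4: Probability cost.** The resampling deletes exactly the prescribed points with probability at least $\eta^{o(\lambda)}(1-\eta)^{C\lambda}$. Suppose that $J\le Ca/w$ cubes meet $\Gamma$. The probability of adding exactly $q$ points to each of them and none elsewhere is at least
$$e^{-C\eta\lambda}\Bigl(\frac{\eta\lambda w^m}{2q}\Bigr)^{qJ}\ge e^{-C\eta\lambda}w^{mqJ}\ge e^{-C(\eta+a)\lambda}.$$
Taking $\eta$ and $a$ small in terms of $\beta$ completes the proof. ∎

## 5 Proof of the trapping estimate

For an integer $t\in[3\ell/2,2\ell]$, let $\mathcal Z_t$ be the set of functions $z:Q_t\to\mathbb T$ with $\mathcal D(z)\le2E_0$ and $\Phi(z)\in[0.4,0.6]$. For $z\in\mathcal Z_t$, put
$$F_0=\min(E_t+P),\qquad F_1=\inf(E_t+P+T).$$
If all cells of $Q_t$ are good, the test state $s_i=z_{v(i)}$ and (4) give
$$0\le F_0\le F_1\lesssim E_0.\tag{8}$$

**Lemma 5.1 (Many cores).** *Uniformly in $t$ and $z\in\mathcal Z_t$, with probability $1-o(1)$ at least $c\ell^k$ sites are cores.*

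*Proof.* Assume that all cells of $Q_t$ are good. Take a ground state $s$ and write $\zeta=\zeta_s$.

**Step 1: Row windings.** Summation by parts along the rows gives
$$|\Phi(\zeta)-\Phi(z)|\le C\ell^{-k-1}\|\zeta-z\|_2\bigl(\mathcal D(\zeta)^{1/2}+\mathcal D(z)^{1/2}\bigr).$$
By (8), this is $\lesssim\ell^{-k-1}\kappa^{-1/2}E_0$ and hence $o(1)$.

Assign to each oriented lattice edge of $Q_\ell$ its phase difference $\vartheta\in[-\pi,\pi]$, antisymmetrically. Let $2\pi W(\mathbf y)$ be the sum of $\vartheta$ along the row $\mathbb Z_N\times\{\mathbf y\}$. Then $W$ is integer-valued. Since $|\vartheta-\sin\vartheta|\le C|\zeta_v-\zeta_{v'}|^2$, the mean of $W$ lies in $[1/3,2/3]$. Thus
$$\min_{j\in\mathbb Z}\|W-j\|_1\ge c\ell^{k+1}.\tag{9}$$

**Step 2: Large vortex clusters.** Let $2\pi\Omega$ be the sum of $\vartheta$ around an oriented plaquette. A *vortex plaquette* is one with $\Omega\ne0$. It has $|\Omega|\le2$ and an edge with $|\vartheta|\ge\pi/2$, so there are $\lesssim E_0$ of them. Group vortex plaquettes into clusters by joining two that lie in a common three-dimensional lattice cube.

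For each cluster $\mathcal C$, the form $\Omega\mathbf 1_{\mathcal C}$ has zero flux through the boundary of every three-dimensional cube. Its sum over $\mathbb Z_N$ is therefore a closed integer one-form on $\{-\ell,\dots,\ell\}^{k+1}$. This one-form is the gradient of an integer function $W_{\mathcal C}$ with median zero. Moreover, $\|\nabla W_{\mathcal C}\|_1\le2|\mathcal C|$, and $W-\sum_{\mathcal C}W_{\mathcal C}$ is constant.

A set $S$ containing at most half of this grid satisfies $|S|^{k/(k+1)}\le C|\partial S|$, where $\partial S$ is its edge boundary in the grid (Bollobás and Leader, 1991). Since $k\ge1$, we get $|S|\le C|\partial S|\min\{\ell,|\partial S|\}$. Summing over level sets gives
$$\|W_{\mathcal C}\|_1\le C|\mathcal C|\min\{\ell,|\mathcal C|\}.$$
Clusters of size at most $\log^2n$ contribute $\lesssim E_0$, which is negligible in (9). Larger clusters must therefore contain at least $c\ell^k$ plaquettes in total.

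**Step 3: Regular sites.** There are at most $nC^j$ sets of $j$ sites that are connected through touching cells. If half of such a set is irregular, it contains $cj$ irregular sites with disjoint balls $B(x)$. Each site is irregular with probability $o(1)$. By a union bound, with probability $1-o(1)$ every connected set of at least $c\log^2n$ sites is at least half regular. Hence at least $c\ell^k$ regular sites are corners of vortex plaquettes.

Let $x$ be such a site. Two marked points $i,j$ within distance $Cc_*$ of $x$ have spins at angle at least $\pi/2$. For small $c_*$, (5) places $h_s(i)$ and $h_s(j)$ within $\nu/10$ of $h_s(x)$. Lemma 4.2, applied to single points with $g=O(1)$, gives
$$|h_s(i)|-h_s(i)\cdot s_i=O(1/\lambda),$$
and likewise for $j$. If $|h_s(x)|>\nu/2$, the angle between the two spins would be at most $2\arcsin(1/5)+o(1)<\pi/2$. Thus $x$ is a core. ∎

**Lemma 5.2 (Energy gap).** *For each $z\in\mathcal Z_t$, conditionally on all cells of $Q_t$ being good,*
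$$\mathbb P\{F_1-F_0<3\gamma\}\le\exp(-R^{1/2}).$$

*Proof.* **Step 1: The mean.** Every ground state satisfies $F_1-F_0\ge T(s)-1$. Since $\lambda\le Cb\log R$, we can choose $\beta$ so that $e^{-\beta\lambda}\ge R^{-\varepsilon/16}$. By Proposition 4.1 and Lemma 5.1, the expected number of sites at which every ground state is trapped is at least
$$c\ell^kR^{-\varepsilon/16}\gg\gamma.$$
There are at most $n$ sites, so the event that some cell is not good contributes $o(1)$ to this expectation. The conditional mean of $F_1-F_0$ is therefore at least $10\gamma$.

**Step 2: Concentration.** The contents of the cells remain independent under the conditioning. Let $F$ be $F_0$ or $F_1$, and let $s$ attain $F(\omega)$ to within one. Given another good configuration $\omega'$, keep $s$ on the unchanged cells and use the spin $\zeta_s(v)$ throughout each changed cell $v$. By (3),
$$F(\omega')\le F(\omega)+1+\sum_{v:\,\omega_v\ne\omega'_v}a_v,\qquad a_v=C\lambda^2o_v(s)^2+C\kappa\lambda.$$
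Equations (4) and (8), together with $o_v\le2$ and $\kappa^2R^m\le E_0$, give $\sum_va_v^2\le\Sigma^2$ for a deterministic $\Sigma^2\lesssim E_0$.

Talagrand's inequality (1995, Theorem 4.1.1) states that, in a product space,
$$\mathbb P(\mathcal A)\,\mathbb P\{d_T(\cdot,\mathcal A)\ge r\}\le e^{-r^2/4},\qquad d_T(\omega,\mathcal A)=\sup_{a\ge0,\ \|a\|_2\le1}\ \inf_{\omega'\in\mathcal A}\sum_{v:\,\omega_v\ne\omega'_v}a_v.$$
It yields $\mathbb P\{F\ge f+1+r\Sigma\}\,\mathbb P\{F\le f\}\le e^{-r^2/4}$ for every $f$. Hence $F$ has subgaussian tails at scale $C\Sigma$ around its median, and so also around its mean. Since $k\ge1$,
$$\gamma^2/\Sigma^2\ge R^{k-2\varepsilon k-3\varepsilon/4-o(1)}\gg R^{1/2}.$$
With the required probability, both $F_0$ and $F_1$ are within $\gamma$ of their means. ∎

*Proof of Proposition 3.2.* **Step 1: A net.** Divide $Q_t$ into boxes with sides comparable to $R^{1-3\alpha}$. Classify the functions in $\mathcal Z_t$ by their box averages, rounded to precision $R^{-m}$, and keep one function from each class. By the Poincaré inequality on boxes, this gives a net of squared $\ell^2$-radius $CR^{2-6\alpha}E_0$. Its size is at most
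$$\exp(CR^{3\alpha m}\log R)=\exp(CR^{3/10}\log R).$$
Apply Lemma 5.2 and a union bound. Outside the permitted exceptional event, on $\mathcal G$ we have $F_1-F_0\ge3\gamma$ for every tube, every $t$, and every net point.

**Step 2: Upper bound for $F_1$.** Let $s$ be as in the proposition. By pigeonholing, choose $t$ so that the edges meeting the outer shell of $Q_t$, of thickness $R^{1-\alpha}$, carry $s$-energy at most $CR^{\varepsilon-\alpha}E_0$. Since $\zeta_s\in\mathcal Z_t$, the nearest net point $z$ gives
$$P(s)\lesssim\kappa R^{2-6\alpha}E_0=R^{-\alpha}E_0.$$
By (2),
$$F_1\le E_t(s)+T(s)+o(\gamma).\tag{10}$$

**Step 3: Lower bound for $F_0$.** Let $s'$ attain $F_0$. By (8),
$$E_t(s')\lesssim E_0,\qquad \sum_i|s_i-s_i'|^2\lesssim E_0/\kappa.$$
In the middle half of the shell, choose a layer of thickness $R^{1-2\alpha}$ whose incident edges carry $s'$-energy $\lesssim R^{-\alpha}E_0$. Let $\chi$ decrease linearly from one to zero across this layer, going outward, and put $u=\chi s'+(1-\chi)s$. Over the edges meeting the layer,
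$$\sum|u_i-u_j|^2\lesssim R^{\varepsilon-\alpha}E_0+R^{-2+4\alpha}E_0/\kappa\lesssim R^{\varepsilon-\alpha}E_0.$$

Apply Lemma 3.1 to these edges. The resulting state equals $s'$ on the inner side of the layer and $s$ on the outer side. By (2), its energy is at most $E(s)-E_t(s)+F_0+o(\gamma)$. Since $s$ is stable in the tube,
$$E_t(s)\le F_0+\gamma+o(\gamma).$$
Together with (10), this gives $T(s)\ge F_1-F_0-\gamma-o(\gamma)\ge\gamma$. ∎

## Appendix A. Continuum estimates

Let $h$ be a minimizing field, with minimizer $u$ and zero set $Z$. Lemma 4.2 with $g=0$ gives
$$\int_{B_1(a)}\frac1{|h|}\le C\quad(a\in B_L),\qquad u=\frac h{|h|}\ \text{ a.e. on }B_{L+1}.\tag{11}$$
The next lemma shows that a small field forces a true vortex. Its proof is a Campanato iteration based on harmonic comparison. No constant in the proof depends on $L$.

**Lemma A.1 (Small fields force winding).** *There is $L=L(d)$ such that every minimizing field with $|h(0)|\le\nu/2$ has nonzero winding number along some closed polygon in $B_L\setminus Z$.*

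*Proof.* Suppose that all these winding numbers vanish. Then $h=|h|e^{\mathrm i\theta}$ with $\theta$ continuous on $B_L\setminus Z$. Write $\Delta_y\theta(x)=\theta(x+y)-\theta(x)$ and set
$$e(x)=\nu-|h(x)|,\qquad \mathcal E(r)=\int_{B_r}e.$$
The function $e$ is nonnegative and $C$-Lipschitz, and $e(x)=\int_{B_1}(1-\cos\Delta_y\theta(x))\,dy$ a.e. in $B_{L-1}$. Replacing $u$ by a constant on a ball shows that
$$\int_{B_r(a)}e\le Cr^{m-1}\qquad(r\ge1,\ B_r(a)\subset B_L).\tag{12}$$
In Steps 1 and 2, all balls are understood to lie in $B_L$.

**Step 1: Phase increments.** By (11), $1/|h|$ is integrable along almost every segment. Such a segment avoids $Z$, since $h$ is Lipschitz, and $|\nabla\theta|\le C/|h|$ along it. Hence
$$\int_{B_1(a)}\int_{B_1}|\Delta_y\theta|\,dy\,dx\le C.$$

Suppose that $\int_{B_3(a)}e\le c_0$ for a small constant $c_0$. Then $e$ is uniformly small on $B_2(a)$, and $u$ is continuous there. Averaging over common neighbors gives $|u(x)-u(x')|^2\le C(e(x)+e(x'))$ for $|x-x'|\le1$. By continuity, $|\Delta_y\theta(x)|\le1$ for $x\in B_1(a)$ and $|y|\le1$. Whether or not the smallness assumption holds, we conclude that
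$$\int_{B_1(a)}\int_{B_1}|\Delta_y\theta-\sin\Delta_y\theta|\,dy\,dx\le C\int_{B_3(a)}e.\tag{13}$$

**Step 2: Smoothing.** Put $\mu_2=\int_{B_1}y_1^2\,dy$. The kernel $\varphi_0(y)=(1-|y|^2)_+/(2\mu_2)$ has integral one. For $\sigma\ge4$, let $\varphi$ be the normalized indicator of $B_\sigma$, and put $\psi=\varphi*\varphi_0*\theta$. Then
$$\nabla\psi=\mu_2^{-1}\,\varphi*\int_{B_1}y\,\Delta_y\theta\,dy.$$
Cauchy–Schwarz and $\sin^2\le2(1-\cos)$ give
$$\Bigl|\mu_2^{-1}\int_{B_1}y\sin\Delta_y\theta\,dy\Bigr|^2\le\frac{2e}{\mu_2}.$$
Let $\bar e(x)=\sigma^{-m}\int_{B_{2\sigma}(x)}e$, which is at most $C/\sigma$ by (12). Jensen's inequality and (13) yield
$$\frac{\mu_2}2|\nabla\psi|^2\le\bigl(\sqrt{\varphi*e}+C\bar e\bigr)^2\le\varphi*e+C\sigma^{-1/2}\bar e.\tag{14}$$

We also have
$$\int_{B_1(a)}|e^{\mathrm i\psi}-u|^2\le C_\sigma\int_{B_{3\sigma}(a)}e.\tag{15}$$
This is immediate if the last integral exceeds $c_0$. Otherwise Step 1 gives $|\Delta_y\theta|^2\le C(1-\cos\Delta_y\theta)$ on $B_{\sigma+2}(a)$ for $|y|\le1$. Split each increment in the average $\psi-\theta$ into $\lceil\sigma+1\rceil$ equal steps and apply Cauchy–Schwarz to obtain (15).

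**Step 3: Harmonic comparison.** Let $r\le L$ be large in terms of $\sigma$. Choose $\rho\in[r/2,3r/4]$ such that
$$\int_{||x|-\rho|\le5\sigma}e\le C\sigma r^{-1}\mathcal E(r).$$
Let $f$ be the harmonic replacement of $\psi$ in $B_{\rho-2}$. Compare $u$ with the function that equals $e^{\mathrm if}$ on $B_\rho$ and $u$ elsewhere.

For this competitor, ordered pairs inside $B_\rho$ contribute at most $\frac{\mu_2}2\int_{B_\rho}|\nabla f|^2$ to $2I$. This follows from $1-\cos a\le a^2/2$ and Jensen's inequality along segments. By (14) and (15), pairs crossing $\partial B_\rho$ contribute at most $C_\sigma r^{-1}\mathcal E(r)$. Put $\delta=\sigma^{-1/2}+C_\sigma/r$. Minimality and the orthogonality of $\nabla f$ and $\nabla(\psi-f)$ give
$$\mathcal E(\rho)+\frac{\mu_2}2\int_{B_\rho}|\nabla(\psi-f)|^2\le\frac{\mu_2}2\int_{B_\rho}|\nabla\psi|^2+C\delta\,\mathcal E(r).\tag{16}$$

Using (14) on all of $B_\rho$, we get $\int_{B_\rho}|\nabla(\psi-f)|^2\le C\delta\mathcal E(r)$. Now let $\sigma/r\le\eta\le1/10$, and insert (14) into (16) only on $B_\rho\setminus B_{2\eta r}$. Since $|\nabla f|^2$ is subharmonic in $B_{\rho-2}$,
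$$\mathcal E(\eta r)\le\frac{\mu_2}2\int_{B_{2\eta r}}|\nabla\psi|^2+C\delta\mathcal E(r)\le C(\eta^m+\delta)\mathcal E(r).$$

**Step 4: Iteration.** Choose $\eta$ small, then $\sigma$ large, and then $r_0$ large. We obtain $\mathcal E(\eta r)\le\eta^{m-1/2}\mathcal E(r)$ for $r_0\le r\le L$. Set $L=\eta^{-j}r_0$. By (12),
$$\mathcal E(r_0)\le Cr_0^{m-1}\eta^{j/2}.$$
On the other hand, $e(0)\ge\nu/2$ implies $\mathcal E(r_0)\ge c$. A large choice of $j$ gives a contradiction. ∎

*Proof of Lemma 4.3.* **Step 1: Finitely many discs.** The minimizing fields with modulus $\varrho$ form a compact set and have a common zero set $Z$. By Lemma A.1, there are finitely many closed polygons in $B_L\setminus Z$ such that each of these fields winds along one of them. Fill each polygon by a Lipschitz map $\iota:[0,1]^2\to B_L$. Small translations preserve the winding numbers. By (11) and Fubini's theorem, after a small translation we may assume that $1/(\varrho\circ\iota)$ is integrable. In particular,
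$$|\{\varrho\circ\iota\le r\}|=o(r)\qquad(r\to0).\tag{17}$$
Let $\Lambda\ge1$ be a common Lipschitz constant for these maps.

**Step 2: Short loops.** Divide $[0,1]^2$ into squares of side $\delta$. Mark a square if $\varrho\circ\iota\le C_2\Lambda\delta$ somewhere on it, where $C_2$ is a large constant. By (17), there are $o(1/\delta)$ marked squares. For small $\delta$, none of them touches the boundary.

Represent each grid edge by a path of two segments joining the images of its endpoints. Its middle vertex, chosen in Step 3, lies within distance $\Lambda\delta$ of the image of one endpoint. Each square is then represented by an octagon of diameter at most $C\Lambda\delta$. On the octagon of an unmarked square, each field under consideration lies in an open half-plane through the origin, by its Lipschitz bound. It therefore has no zero and no winding there.

Consequently, the winding number along the outer boundary equals the total winding number along the paths separating marked from unmarked squares. These paths decompose into closed polygons that avoid $Z$. Let $\Gamma$ collect these polygons over all the discs. Its total length is $o(1)$ as $\delta\to0$, and it has the required winding property.

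**Step 3: Transversality.** Whatever middle vertices are chosen, $\Gamma$ lies within distance $C\Lambda\delta$ of the images $y_1,\dots,y_J$ of the corners of the marked squares. Here $J=o(1/\delta)$. Consider one two-segment path of $\Gamma$, with endpoint $y_0$. If transversality fails on one of its segments, with unit direction $\mathbf t$, then for some $j$
$$|y_j-y_0|\ge\tfrac12,\qquad |\mathbf t\cdot(y_j-y_0)|\le C\Lambda\delta.$$
If the middle vertex is uniform in $B_{\Lambda\delta}(y_0)$, each of the two directions has bounded density on the unit sphere. The displayed event then has probability at most $CJ\Lambda\delta=o(1)$. For small $\delta$, we can choose every middle vertex so that this event does not occur. The family $\Gamma$ is then transverse. ∎
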